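# The Margin Lost by a Fixed Pool of Gaussian Kernels: Nearly Tight Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive online multiple kernel classification (Sahoo, Zhao and Hoi, 2016) is analyzed against the best single kernel in a predefined pool. This paper asks how far that benchmark extends to Gaussian widths lying between those of the pool. We study separable data in unrestricted dimension and classifiers without offset. For every $0<\varepsilon\le1/2$ and all sufficiently small $\gamma$, we construct a data set with margin at least $\gamma$ at one width, and at most $\gamma^{1+c\sqrt{\varepsilon/\ln(1/\varepsilon)}}$ whenever the squared width is wrong by a factor of at least $e^{\varepsilon}$. Conversely, dividing the squared width by $1+\varepsilon\le 5/4$ always leaves margin at least $\gamma^{1+6\sqrt\varepsilon}$. Hence a pool whose best member keeps half the margin needs $\ln^2(1/\gamma)$ widths per octave, up to a factor $O((\ln\ln(1/\gamma))^3)$. If convex combinations are allowed, $O(\ln(1/\gamma))$ widths suffice.

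**Keywords:** Multiple Kernel Learning; Online Learning; Gaussian Kernels; Lower Bounds

## 1. Introduction

A classifier for data streams must usually commit to its kernels before seeing the data. Online multiple kernel methods therefore train one base learner for each member of a fixed pool. In the CSOMKC scheme of Sahoo et al. (2016), the pool includes Gaussian kernels of widths $\sigma=2^{-2},\dots,2^2$. The stated objective is the best convex combination of the kernels, while the guarantee refers to the best single one.

The width that suits a stream will rarely be in the pool. This raises three questions: (i) how much is lost by using a nearby width; (ii) how dense the pool must be to make the loss a constant factor; and (iii) whether convex combinations change the answer.

We study these questions for separable data, where a base learner with margin $\gamma$ has cost $O(\gamma^{-2})$. Write $\lambda=1/\sigma^2$ and $\ell=\ln(1/\gamma)$.

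- For small $\varepsilon$ and sufficiently small $\gamma$, we construct data on which every Gaussian kernel with $\ln\lambda$ wrong by at least $\varepsilon$ has margin at most $\gamma^{1+c\sqrt{\varepsilon/\ln(1/\varepsilon)}}$ (Theorem 1). The excess exponent is thus close to $\sqrt\varepsilon$, far above the order $\varepsilon$ suggested by simple examples. The dimension is polynomial in $1/\gamma$.
- For $\varepsilon\le1/4$, increasing $\lambda$ by a factor $1+\varepsilon$ leaves margin at least $\gamma^{1+6\sqrt\varepsilon}$ on every data set (Theorem 2).
- Both bounds carry over to the cost of the unbudgeted Gaussian base learners (Theorem 3).
- To keep half the margin over an octave of widths, selecting one kernel needs a pool of size $\ell^{2-o(1)}$, whereas combining kernels needs only $O(\ell)$ (Theorem 4).

A factor of order $\sqrt{\ln(1/\varepsilon)}$ remains between the two excess exponents. The lower bounds concern the single-kernel benchmark and the base learners. They do not cover the combined prediction of CSOMKC.

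## 2. Related Work

The first related area is online learning with several kernels. Jin et al. (2010) and Hoi et al. (2013) combine kernel Perceptrons and compete with the best member of a finite pool. Sahoo et al. (2016) extend this to imbalanced streams, using the cost-sensitive updates of Wang et al. (2014). These guarantees take the pool as given. Srebro and Ben-David (2006) and Ying and Zhou (2007) treat a continuum of Gaussian widths, but they bound estimation error rather than the loss from discretization.

The second area is the dependence of kernel machines on the width. The closest earlier bounds that we know are of two kinds.

The first is the inclusion between Gaussian reproducing kernel Hilbert spaces (Steinwart et al., 2006; see also Belkin, 2018). In dimension $d$, it shows that multiplying $\lambda$ by $1+\varepsilon$ divides the margin by at most $(1+\varepsilon)^{d/4}$. This gives pools of size $O(d)$.

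The second is additive perturbation, as in stability theory (Christmann et al., 2018) and approximate parameter paths (Giesen et al., 2012, 2014). Changing $\ln\lambda$ by $\varepsilon$ changes each kernel value, and hence the squared margin, by at most $\varepsilon/e$. This gives pools of size $O(\gamma^{-2})$, and says nothing once $\varepsilon\ge e\gamma^2$. Our bounds are free of the dimension and polylogarithmic in $1/\gamma$. We know of no earlier lower bound of this kind.

The proofs borrow several standard devices: group averaging (Minsky and Papert, 1969), the $L^2$ feature map of the Gaussian kernel (Steinwart et al., 2006), risk bounds for tempered posteriors (Zhang, 2006), and sinc interpolation with a Gaussian multiplier (Schmeisser and Stenger, 2007).

## 3. The Price of a Mistuned Width

### 3.1. Problem Setting

Let $\kappa_\lambda(x,x')=\exp(-\lambda\|x-x'\|^2/2)$, with reproducing kernel Hilbert space $\mathcal H_\lambda$ and norm $\|\cdot\|_\lambda$. A data set $\mathcal D=\{(x_i,y_i)\}$ consists of finitely many distinct points of some $\mathbb R^d$, with labels $\pm1$. Its *margin* is
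$$\gamma_\lambda(\mathcal D)=\max_{\|f\|_\lambda\le1}\min_i y_if(x_i)\in(0,1].$$
Rescaling the points rescales $\lambda$, so we usually take the correct parameter to be $1$. We use three standard facts.

**Duality.** Call a vector $\mu$ *admissible* if $y_i\mu_i\ge0$ and $\sum_i|\mu_i|=1$. Then
$$\gamma_\lambda(\mathcal D)^2=\min_{\mu\text{ admissible}}K_\lambda(\mu),\qquad K_\lambda(\mu)=\sum_{i,j}\mu_i\mu_j\kappa_\lambda(x_i,x_j).\tag{1}$$
For a minimizer, $f=\sum_i\mu_i\kappa_\lambda(x_i,\cdot)$ satisfies $y_if(x_i)\ge\gamma_\lambda(\mathcal D)^2$ for all $i$. The same holds for convex combinations of kernels.

**Feature maps.** If $\kappa_\lambda(x,x')=\langle\Phi(x),\Phi(x')\rangle$, then the function $\langle\Gamma,\Phi(\cdot)\rangle$ has norm at most $\|\Gamma\|$. Every $g\in\mathcal H_\lambda$ is $\sqrt\lambda\|g\|_\lambda$-Lipschitz.

**Power series** (Steinwart et al., 2006). The members of $\mathcal H_\lambda$ are the functions $g=e^{-\lambda\|x\|^2/2}G$, where $G=\sum_\alpha G_\alpha x^\alpha$ and
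$$\|G\|^2:=\sum_\alpha\alpha!\,\lambda^{-|\alpha|}G_\alpha^2=\|g\|_\lambda^2<\infty .$$
By Cauchy–Schwarz, $|G(z)|\le\|G\|e^{\lambda\|z\|^2/2}$ for complex $z$. Likewise, fixing one variable at a real value $t$ multiplies the norm of $G$ by at most $e^{\lambda t^2/2}$.

### 3.2. A Hard Data Set

The data lie near a deep tree, and their labels oscillate rapidly along its edges. They will force any separator of small norm to behave like a multiple of $f(x)e^{(1-\lambda)\|x\|^2/2}$, where $f$ is the intended separator. The second factor varies too much between the root and the leaves.

**Parameters.** Let $0<\beta\le\beta_0$ and $J\ge3$ satisfy $\beta J\ge\ln J$. Here $\beta_0$ is a small absolute constant. Then $J\ge1/\beta$ is large, and every fixed power of $J$ is $e^{O(\beta J)}$. In Sections 3.2 and 3.3, implied constants are absolute. Until the end of Lemma 3 we assume $|\lambda-1|\le\beta$. Put
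$$\Omega=\sqrt J,\qquad q=\lceil C_1\beta J\rceil,\qquad n=\lceil\beta^{-3q}\rceil,\qquad h=\lfloor J/\ln n\rfloor .$$
The absolute constant $C_1\ge1$ is fixed in the proof of Lemma 3, and $\beta_0$ is chosen after it. We have $2\beta J\le\ln n\le8C_1\beta J\ln(1/\beta)$. Therefore
$$n^h\le e^J,\qquad 2\le h\le J,\qquad \frac1{h-1}=O(\beta\ln(1/\beta)).\tag{2}$$

**Edge profile.** Define
$$P(s)=\cos(\Omega s)e^{-\beta s^2},\qquad F(s)=P(s)e^{s^2/2}.$$
Apply the Fourier formula $\|g\|_1^2=(2\pi)^{-3/2}\int|\hat g(\xi)|^2e^{\xi^2/2}d\xi$ to the functions $e^{\pm i\Omega s-\beta s^2}$. This gives
$$\|P\|_1^2\le\frac{e^{J/(2-2\beta)}}{2\sqrt{\beta(1-\beta)}}=e^{J/2+O(\beta J)}.\tag{3}$$

Let $S$ be the least positive multiple of $\pi/\Omega$ with $\beta S^2\ge J$. Then $\beta S^2\le2J$. Let $\mathcal Z$ be the set of zeros of $\cos(\Omega s)$ in $(-S,S)$.

By the intermediate value theorem, we can choose:

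- an edge length $L\in[\Omega/33,\Omega/32]$ with $P(L)=n^{-1/2}$;
- nodes $t_0=0$ and $t_j\in[j/\sqrt q,(j+\frac12)/\sqrt q]$ for $1\le j\le q$, all with $F(t_j)=1$.

Indeed, each of these intervals contains a full period of the cosine, and $e^{-\beta J}\ge n^{-1/2}$. For small $\beta_0$ we also have $t_j^2\le2q\le L^2$ and $ne^{-\lambda L^2}\le1/2$.

**Tree.** Take the complete $n$-ary tree of depth $h$. Give every non-root vertex $u$ its own coordinate $x_u$ and unit vector $e_u$. Place the root at $0$, and place each child $u$ of a vertex $v$ at $v+Le_u$. Writing $|v|$ for depth, define
$$f(x)=\kappa_1(0,x)+\sum_{|v|<h}n^{-|v|/2}\sum_{u\text{ child of }v}\kappa_1(v,x)\,(F(x_u)-1).$$

Every term is a product of univariate functions. The term indexed by $u$ has the factor $P-\kappa_1(0,\cdot)$ in coordinate $u$. This factor vanishes at $0$, so it is orthogonal to $\kappa_1(0,\cdot)$. Of two distinct vertices, at least one is not an ancestor of the other. Hence all terms are orthogonal, and
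$$\|f\|_1^2=1+hn(\|P\|_1^2-1)\le n\,e^{J/2+O(\beta J)}.\tag{4}$$

Let $|v|=i<h$, and let $\xi$ be supported on the coordinates of the children of $v$. Then
$$f(v+\xi)=e^{-\|\xi\|^2/2}\Big(f(v)+n^{-i/2}\sum_u(F(\xi_u)-1)\Big).$$
Since $P(L)=n^{-1/2}$, induction gives $f(v)=n^{-i/2}$. So for distinct children $u,u'$ of $v$,
$$f(v+se_u+t_je_{u'})=n^{-i/2}e^{-t_j^2/2}P(s).\tag{5}$$

**Data.** Given $\gamma>0$, put $\tau=\gamma\|f\|_1$. Consider all segments in (5), with $|s|\le S$ and $0\le j\le q$. Let $\mathcal D_{\rm tree}$ consist of the points on these segments where $|f|=\tau$, labelled by the sign of $f$. This set is finite, and $\gamma_1(\mathcal D_{\rm tree})\ge\gamma$.

### 3.3. Theoretical Analysis: Lower Bound

We first show that a function which nearly vanishes on $\mathcal Z$ can be divided by $F$, with a very small quotient. For a univariate power series $U$ of finite norm, let $\delta(U)=\max_{z\in\mathcal Z}|U(z)|e^{-\lambda z^2/2}$.

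**Lemma 1** *There is $B_0=e^{-J/4+O(\beta J)}\le1/2$ with the following property. For every such $U$ there is a function $W$, analytic near the disc $|w|\le\Omega/4$, such that on this disc*
$$|W|\le B_0\|U\|,\qquad|U-FW|\le e^{O(J)}\delta(U).$$
*Moreover,*
$$|U(0)|\le2B_0\|U-U(0)\|+e^{O(J)}\delta(U).\tag{6}$$

**Proof** Let $\omega(z)=e^{-3\beta z^2}$, and define
$$W(w)=\frac1{2\pi i\,\omega(w)}\oint\frac{U(z)\omega(z)}{F(z)(z-w)}\,dz .$$
The contour is the boundary of the rectangle $|\mathrm{Re}\,z|\le S$, $|\mathrm{Im}\,z|\le\Omega/2$. For $z=a+ib$,
$$\left|\frac{U(z)\omega(z)}{F(z)}\right|\le\|U\|\,\frac{e^{-\beta a^2+(1+3\beta)b^2}}{|\cos\Omega z|}.$$
On the horizontal sides, $|\cos\Omega z|\ge\sinh(J/2)$. On the vertical sides, $|\cos\Omega z|\ge1$ and $\beta a^2\ge J$. In both cases the bound is at most $\|U\|e^{-J/4+O(\beta J)}$. The contour has length $O(J)$, and we have $|z-w|\ge\Omega/4$ and $|1/\omega(w)|\le e^{\beta J}$. This proves the first claim.

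The residue theorem gives
$$U(w)-F(w)W(w)=\sum_{z\in\mathcal Z}\frac{U(z)\omega(z)}{F'(z)}\cdot\frac{F(w)}{\omega(w)(w-z)}.$$
The first factor has modulus at most $\delta(U)/\Omega$. The second is at most $e^{O(J)}$, because $|\cos(\Omega w)/(w-z)|\le\Omega e^{\Omega|\mathrm{Im}\,w|}$. There are at most $J^2$ terms, so the second claim follows.

Finally, take $w=0$ and use $F(0)=1$ and $\|U\|\le|U(0)|+\|U-U(0)\|$. This gives (6). ■

Automorphisms of the rooted tree permute the coordinates. They preserve $f$, the data and the norms. The next lemma says that an invariant function spreads its norm over the vertices of each level.

**Lemma 2** *Let $g\in\mathcal H_\lambda$ be invariant, and let $|v|=i<h$. For $\xi\in\mathbb R^n$ in the coordinates of the children of $v$, put $G(\xi)=n^{i/2}e^{\lambda\|\xi\|^2/2}g(v+\xi)$. Then $\|G\|^2\le2\|g\|_\lambda^2$.*

**Proof** Let $p=\sum_ra_r\kappa_\lambda(\xi_r,\cdot)$ be a finite kernel expansion on $\mathbb R^n$. For each $v'$ of depth $i$, let $p_{v'}=\sum_ra_r\kappa_\lambda(v'+\xi_r,\cdot)$, with $\xi_r$ placed in the coordinates of the children of $v'$.

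By invariance, $\langle g,p_{v'}\rangle=\langle g(v+\cdot),p\rangle$ for every $v'$. Also $\|p_{v'}\|_\lambda=\|p\|_\lambda$. For $v'\ne v''$, orthogonality of the coordinates gives
$$\langle p_{v'},p_{v''}\rangle=\kappa_\lambda(v',v'')p(0)^2\le\kappa_\lambda(v',v'')\|p\|_\lambda^2 .$$

At most $n^r$ vertices $v''$ have their last common ancestor with $v'$ exactly $r$ levels up. For these, $\kappa_\lambda(v',v'')=e^{-\lambda rL^2}$. Hence
$$\Big\|n^{-i}\sum_{v'}p_{v'}\Big\|_\lambda^2\le n^{-i}\|p\|_\lambda^2\sum_{r\ge0}(ne^{-\lambda L^2})^r\le2n^{-i}\|p\|_\lambda^2.$$
Pairing with $g$ and taking the supremum over $p$ gives $\|g(v+\cdot)\|_\lambda^2\le2n^{-i}\|g\|_\lambda^2$. ■

**Lemma 3** *There are absolute constants $\beta_0>0$ and $C_2\ge1$ such that, if $\gamma\le e^{-C_2J}$ and $C_2\beta^2\ln(1/\beta)\le|\lambda-1|\le\beta$, then $\gamma_\lambda(\mathcal D_{\rm tree})\le\gamma e^{-\beta J}$.*

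**Proof** Suppose not. Then some $g$ with $\|g\|_\lambda\le e^{\beta J}\|f\|_1$ satisfies $yg(x)\ge\tau$ on the data. After averaging over automorphisms, we may assume that $g$ is invariant.

Call a quantity *negligible* if it is at most $\tau e^{O(J)}$, with an implied constant independent of $C_2$. By (4), $\tau\le e^{(O(1)-C_2)J}$. So for large $C_2$, every negligible quantity below is at most $e^{-J}\le1/n$.

Fix a vertex $v$ of depth $i<h$, and take $G$ from Lemma 2. By symmetry,
$$G(s,t,0,\dots,0)=G_0+G_1(s)+G_1(t)+G_2(s,t),$$
where $G_1(0)=0$ and $G_2$ is divisible by $st$. Monomials with different supports are orthogonal, so $n\|G_1\|^2+\binom n2\|G_2\|^2\le\|G\|^2$. Lemma 2 and (4) give
$$\|G_1\|\le e^{J/4+O(\beta J)},\qquad\|G_2\|\le n^{-1/2}e^{J/4+O(\beta J)}.\tag{7}$$
Write $U_j(s)=G(s,t_j,0,\dots,0)$.

*Step 1: each $\delta(U_j)$ is negligible.* Let $z\in\mathcal Z$. For $|s-z|\le\pi/(2\Omega)$, the function (5) has modulus at least $e^{-4J}|s-z|$. So the segment contains oppositely labelled data points on the two sides of $z$, within distance $\tau e^{4J}$.

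The function $g$ vanishes between these points and is $e^{O(J)}$-Lipschitz. Its value at $v+ze_u+t_je_{u'}$ is therefore negligible. Multiplying by $n^{i/2}e^{\lambda t_j^2/2}\le e^{O(J)}$ proves the claim.

*Step 2: the quotient is nearly constant on the nodes.* Let $W$ be the quotient of $U_0$ from Lemma 1. The remainder $R=U_0-FW$ is negligible on the disc. By Cauchy's estimate, $R'$ is negligible on $[0,L]$.

Applying (6) and (7) to $U_0=G_0+G_1$ gives $|G_0|\le e^{O(\beta J)}$. Hence $|W|\le B_0\|U_0\|\le e^{O(\beta J)}$.

Next apply (6) to $U_j-U_0=G_1(t_j)+G_2(\cdot,t_j)$. Since $\|G_2(\cdot,t_j)\|\le e^{2q}\|G_2\|$, we obtain
$$|G_1(t_j)|\le n^{-1/2}e^{2q}e^{O(\beta J)}.$$
Because $F(t_j)=F(0)=1$, the difference $W(t_j)-W(0)$ equals $G_1(t_j)$ up to a negligible error. Thus, for some $B=e^{C_0\beta J}\ge1$,
$$|W|\le B\ \text{ on the disc},\qquad|W(t_j)-W(0)|\le Bn^{-1/2}e^{2q}.\tag{8}$$
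The constant $C_0$ comes from Lemma 1, (3) and $h\le J$. It does not depend on $C_1$. Fix $C_1=C_0+2$.

*Step 3: the quotient is nearly constant on the whole edge.* Interpolate $W-W(0)$ at $t_0,\dots,t_q$, and evaluate at $w\in[0,L]$. Hermite's remainder formula on the circle of radius $\Omega/4\ge8L$ bounds the interpolation error by $2B\cdot\frac87\cdot7^{-q-1}\le B7^{-q}$.

We have $|t_j-t_k|\ge|j-k|/(2\sqrt q)$. So the absolute values of the Lagrange basis polynomials at $w$ sum to at most
$$\sum_{j=0}^q\frac{(2\sqrt qL)^q}{j!(q-j)!}=\frac{(4\sqrt qL)^q}{q!}\le\Big(\frac{4eL}{\sqrt q}\Big)^q\le\beta^{-q/2}.$$
By (8) and $n^{-1/2}\le\beta^{3q/2}$, the interpolant has modulus at most $B(e^2\beta)^q\le B7^{-q}$. Therefore
$$|W(w)-W(0)|\le2B7^{-q}\le2e^{-2\beta J}\le2J^{-2}\qquad(0\le w\le L).\tag{9}$$

*Step 4: the quotient is not small.* Put $\tau_i=n^{i/2}\tau$ and $z_*=\pi/(2\Omega)$. On the segment with $j=0$, let $s_-<z_*<s_+$ give the data points nearest to $z_*$. Then $P(s_\mp)=\pm\tau_i$, and $|F(s_\pm)|\le2\tau_i$.

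Since $|P(s)|\ge2|s-z_*|$ on $[0,\pi/\Omega]$, we have $s_+-s_-\le\tau_i$. The margin condition gives $U_0(s_-)\ge\tau_i$ and $U_0(s_+)\le-\tau_i$. Hence
$$2\tau_i\le U_0(s_-)-U_0(s_+)\le4\tau_i\max_{[0,L]}|W|+\tau_i\max_{[0,L]}|R'|.$$
Together with (9), this yields $|W(0)|\ge1/3$.

*Step 5: chaining the levels.* Let $r_i=n^{i/2}g(v)=U_0(0)$, which depends only on the depth $i$. It equals $W(0)$ up to a negligible error. So
$$1/4\le|r_i|\le2B\qquad(0\le i<h).$$
Using $F(L)=n^{-1/2}e^{L^2/2}$ and (9),
$$r_{i+1}=n^{1/2}e^{-\lambda L^2/2}U_0(L)=e^{(1-\lambda)L^2/2}\,\frac{U_0(L)}{F(L)}=e^{(1-\lambda)L^2/2}\,r_i\,(1+O(J^{-2})).$$
Comparing $r_{h-1}$ with $r_0$ gives
$$|1-\lambda|(h-1)L^2/2\le\ln(8B)+O(1/J)=O(\beta J).$$
By (2) and $L^2\ge J/33^2$, we get $|\lambda-1|=O(\beta^2\ln(1/\beta))$. For large $C_2$, this is a contradiction. ■

Two elementary data sets handle the widths that are farther away.

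**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $\ell=\ln(1/\gamma)\ge3$ and $C(\ln\ell)^3/\ell^2\le\varepsilon\le1/2$. Then there is a data set $\mathcal D$, of dimension polynomial in $1/\gamma$, such that $\gamma_1(\mathcal D)\ge\gamma$ and*
$$\gamma_\lambda(\mathcal D)\le\gamma^{\,1+c\sqrt{\varepsilon/\ln(1/\varepsilon)}}\qquad\text{for all }\lambda\text{ with }|\ln\lambda|\ge\varepsilon .$$

**Proof** Put $J=\ell/(2C_2)$ and $\beta=c_0\sqrt{\varepsilon/\ln(1/\varepsilon)}$. Choose the absolute constant $c_0$ so that $\beta\le\beta_0$ and $C_2\beta^2\ln(1/\beta)\le\varepsilon/2$. For large $C$ we have $\ln(1/\varepsilon)\le2\ln\ell$, and then $\beta J\ge5\ln\ell$. In particular, $J\ge3$ and $\beta J\ge\ln J$.

The condition $|\ln\lambda|\ge\varepsilon$ implies $|\lambda-1|\ge\varepsilon/2$. We use three data sets, each of margin at least $2\gamma$ at $\lambda=1$.

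(i) The first is $\mathcal D_{\rm tree}$, built with $2\gamma\le e^{-C_2J}$ in place of $\gamma$. For $\varepsilon/2\le|\lambda-1|\le\beta$, its margin is at most $2\gamma e^{-\beta J}$.

(ii) The second is the cube $\{0,b\}^k$ with parity labels, where $e^{-b^2/2}=1/2$ and $2\gamma\le2^{-k}<4\gamma$. By symmetry and convexity, uniform weights minimize (1). The squared margin is therefore $((1-2^{-\lambda})/2)^k$. For $\lambda\le1-\beta$ we have $2(1-2^{-\lambda})\le2-2^\beta\le2^{-\beta}$. So the margin is then at most $(4\gamma)^{1+\beta/2}$.

(iii) The third consists of $N=\lceil\gamma^{-4}\rceil$ positive points $re_1,\dots,re_N$, where $e^{-r^2}=4\gamma^2$. Its squared margin is $1/N+(1-1/N)(2\gamma)^{2\lambda}$. For $\lambda\ge1+\beta$, the margin is at most $\sqrt2(2\gamma)^{1+\beta}$.

Let $\mathcal D$ be the union of the three sets, translated so far apart that $\kappa_1\le\gamma^2/3$ between different parts. If an admissible $\mu$ gives the parts masses $a_1,a_2,a_3$, then
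$$K_1(\mu)\ge4\gamma^2(a_1^2+a_2^2+a_3^2)-\gamma^2/3\ge\gamma^2.$$
The margin of a union is at most that of any part. So for $|\ln\lambda|\ge\varepsilon$,
$$\gamma_\lambda(\mathcal D)\le8\gamma e^{-\beta J}\le\gamma e^{-\beta J/2}=\gamma^{1+\beta/(4C_2)}.\qquad■$$

### 3.4. Theoretical Analysis: Upper Bound

To move a separator to a narrower kernel, we multiply it by a positive function. The difficulty is to control the norm of the product without reference to the dimension.

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. Call a map $\psi$ from $\mathbb R^d$ to a finite-dimensional Euclidean space *$s$-smooth* if $\psi(x)=\mathbb E\,u(x+\sqrt sZ)$ for some measurable $u$ with $\|u\|\le1$. This notion has three simple properties.

- Translates of an $s$-smooth map are $s'$-smooth for all $0\le s'\le s$.
- If $s\ge1$, then $\psi=\mathbb E\,\tilde\psi(\cdot+Z)$ for an $(s-1)$-smooth map $\tilde\psi$.
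- The tensor product of two $s$-smooth maps is $s/2$-smooth. To see this, write their two independent noises as $\sqrt{s/2}\,(Z\pm Z')$ and average over $Z'$ first.

Let $\varphi_x(z)=(2/\pi)^{d/4}e^{-\|z-x\|^2}$. Completing the square shows that, for bounded measurable $\Theta$,
$$\int\varphi_x(z)\varphi_{x'}(z)\Theta(2z)\,dz=\kappa_1(x,x')\,\mathbb E\,\Theta(x+x'+Z).\tag{10}$$
In particular, $\varphi$ is a feature map for $\kappa_1$. For a fixed admissible $\mu$, define
$$K[\psi]=\Big\|\sum_i\mu_i\varphi_{x_i}\otimes\psi(x_i)\Big\|^2=\sum_{i,j}\mu_i\mu_j\kappa_1(x_i,x_j)\langle\psi(x_i),\psi(x_j)\rangle .$$

**Lemma 4** *If $k\ge0$ is an integer and $\psi$ is $(2^k-1)$-smooth, then $K[\psi]\le K_1(\mu)^{1-2^{-k}}$.*

**Proof** For $k=0$, this is the triangle inequality. For $k\ge1$, write $\psi=\mathbb E\,\tilde\psi(\cdot+Z)$ with $\tilde\psi$ being $(2^k-2)$-smooth. Set
$$\Psi=\sum_i\mu_i\varphi_{x_i},\qquad\Xi(z)=\sum_j\mu_j\varphi_{x_j}(z)\langle\tilde\psi(2z-x_j),\psi(x_j)\rangle .$$
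By (10), $\|\Psi\|^2=K_1(\mu)$ and $\langle\Psi,\Xi\rangle=K[\psi]$. Also,
$$\|\Xi\|^2=\mathbb E\sum_{i,j}\mu_i\mu_j\kappa_1(x_i,x_j)\langle\psi(x_i),\tilde\psi(x_j+Z)\rangle\langle\tilde\psi(x_i+Z),\psi(x_j)\rangle .$$

Let $\psi_Z=\psi\otimes\tilde\psi(\cdot+Z)$ and $V_Z=\sum_i\mu_i\varphi_{x_i}\otimes\psi_Z(x_i)$. The sum above equals $\langle V_Z,\Pi V_Z\rangle$, where the isometry $\Pi$ swaps the last two tensor factors. Hence $\|\Xi\|^2\le\mathbb E\,K[\psi_Z]$.

Each $\psi_Z$ is $(2^{k-1}-1)$-smooth. Induction and Cauchy–Schwarz give
$$K[\psi]\le\|\Psi\|\,\|\Xi\|\le K_1(\mu)^{\frac12+\frac12(1-2^{1-k})}=K_1(\mu)^{1-2^{-k}}.\qquad■$$

**Theorem 2** *For every data set $\mathcal D$, every $\lambda>0$ and every $0<\varepsilon\le1/4$,*
$$\gamma_{(1+\varepsilon)\lambda}(\mathcal D)\ge\gamma_\lambda(\mathcal D)^{1+6\sqrt\varepsilon}.$$

**Proof** Take $\lambda=1$ and $\gamma=\gamma_1(\mathcal D)$. Let $\mu$ minimize (1), and let $f=\sum_i\mu_i\kappa_1(x_i,\cdot)$. Choose a power of two $s\ge1$ in $[1/(4\sqrt\varepsilon),1/(2\sqrt\varepsilon)]$. Let $\chi_x=\kappa_\varepsilon(x,\cdot)$, which is a unit vector of $\mathcal H_\varepsilon$. Define probabilities $\pi_i(z)$ and a map $u$ by
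$$\pi_i(z)\propto|\mu_i|e^{-\|z-x_i\|^2/(4s)},\qquad u(z)=\sum_i\pi_i(z)\chi_{x_i}.$$
Put $\tilde\psi=\mathbb E\,u(\cdot+\sqrt{s-1}\,Z)$, and define an element of $L^2(\mathbb R^d)\otimes\mathcal H_\varepsilon$ by
$$\Gamma(z)=\sum_i\mu_i\varphi_{x_i}(z)\,\tilde\psi(2z-x_i).$$

The map $x\mapsto\varphi_x\otimes\chi_x$ is a feature map for $\kappa_{1+\varepsilon}$. By (10),
$$\langle\Gamma,\varphi_x\otimes\chi_x\rangle=f(x)w(x),\qquad w(x)=\mathbb E\sum_i\pi_i(x+\sqrt sZ)\,\kappa_\varepsilon(x_i,x).$$
By (10) and Lemma 4,
$$\|fw\|_{1+\varepsilon}^2\le\|\Gamma\|^2=\mathbb E\,K[\tilde\psi(\cdot+Z)]\le\gamma^{2(1-1/s)}.\tag{11}$$

It remains to bound $w$ from below at a data point $x$. Put $v_i=x_i-x$ and
$$a_i=\frac{\langle v_i,Z\rangle}{2\sqrt s}-\frac{\|v_i\|^2}{4s}.$$
Then $\pi_i:=\pi_i(x+\sqrt sZ)$ is proportional to $|\mu_i|e^{a_i}$. Jensen's inequality gives
$$\sum_i\pi_i\frac{\|v_i\|^2}{8s}\le\ln\sum_i|\mu_i|e^{a_i+\|v_i\|^2/(8s)}-\ln\sum_i|\mu_i|e^{a_i}.$$
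The first sum on the right has mean $1$, so its logarithm has mean at most $0$. The second logarithm is convex in $Z$, so its mean is at least
$$\ln\sum_i|\mu_i|e^{-\|v_i\|^2/(4s)}\ge\ln|f(x)|\ge\ln\gamma^2 .$$
Thus $\mathbb E\sum_i\pi_i\|v_i\|^2\le16s\ln(1/\gamma)$. One more application of Jensen's inequality gives $w(x)\ge\gamma^{8\varepsilon s}$.

So $yf(x)w(x)\ge\gamma^{2+8\varepsilon s}$ on the data. With (11), this gives $\gamma_{1+\varepsilon}(\mathcal D)\ge\gamma^{1+1/s+8\varepsilon s}$. The choice of $s$ ensures $1/s+8\varepsilon s\le6\sqrt\varepsilon$. ■

## 4. Evaluation of Kernel Pools

### 4.1. Cost of the Base Learners

Fix a learning rate $\eta>0$ and a cost ratio $\rho\ge1$. The unbudgeted base learner $A_\lambda$ of Sahoo et al. (2016) starts from $f=0$ and predicts the sign of $f$. Whenever $y_tf(x_t)<1$, it adds $\eta\rho_ty_t\kappa_\lambda(x_t,\cdot)$ to $f$. Here $\rho_t=\rho$ on positive examples and $\rho_t=1$ on negative ones. We measure its *cost* as $\rho|\mathcal M_p|+|\mathcal M_n|$, where $\mathcal M_p$ and $\mathcal M_n$ are its mistakes on the two classes.

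**Lemma 5** *(a) On any stream of examples from $\mathcal D$, the cost of $A_\lambda$ is at most $(\rho+2/\eta)\gamma_\lambda(\mathcal D)^{-2}$.*

*(b) Let $\mathcal D'=\{((x,b),yb):(x,y)\in\mathcal D,\ b=\pm1\}$. Then $\gamma_\lambda(\mathcal D')^2\ge\frac12(1-e^{-2\lambda})\gamma_\lambda(\mathcal D)^2$.*

*(c) Suppose $\gamma_\lambda(\mathcal D)\le\gamma'$ for all $\lambda$ in a finite pool $\Lambda$. Then there is a single stream from $\mathcal D'$ on which every $A_\lambda$, $\lambda\in\Lambda$, makes at least $\lfloor c'/\gamma'^2\rfloor$ mistakes. The constant $c'>0$ depends only on $\Lambda,\eta,\rho$.*

**Proof** (a) This is the argument of Novikoff (1962). Let $M$ be the sum of $\rho_t$ over all updates, which bounds the cost. Then $\|f\|_\lambda^2\le\eta M(2+\eta\rho)$. Pairing with the optimal separator gives $\|f\|_\lambda\ge\eta M\gamma_\lambda(\mathcal D)$. Combine the two inequalities.

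(b) Multiply the optimal separator by $\kappa_\lambda(1,b)-\kappa_\lambda(-1,b)$ and normalize.

(c) Let $f$ be the current function of $A_\lambda$. The function $f(\cdot,1)-f(\cdot,-1)$ has norm at most $2\|f\|_\lambda$. So for some $(x,y)\in\mathcal D$, the positive point $p=(x,y)$ and the negative point $p'=(x,-y)$ of $\mathcal D'$ satisfy
$$f(p)-f(p')\le2\gamma'\|f\|_\lambda .$$
After $t$ rounds, $\|f\|_\lambda^2\le t\eta\rho(2+\eta\rho)$. So for a suitable $c''=c''(\Lambda,\eta,\rho)$, this difference is below $\min(1,\eta e^{-2\lambda})$ during the first $c''/\gamma'^2$ rounds.

Present $p$ and then $p'$. If $f(p)<0$, the learner errs on $p$. If $f(p)\ge1$, there is no update and $f(p')>0$, so it errs on $p'$. Otherwise the update raises $f(p')$ by at least $\eta e^{-2\lambda}$, making it positive, and it again errs on $p'$. Targeting the learners of the pool in rotation proves the claim. ■

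**Theorem 3** *(a) Fix a finite pool $\Lambda$ and $\lambda_*\notin\Lambda$. Let $\varepsilon=\min\{1/2,\min_{\lambda\in\Lambda}|\ln(\lambda/\lambda_*)|\}$. For all sufficiently small $\gamma$, there is a stream on which $A_{\lambda_*}$ has cost $O(\gamma^{-2})$, while every learner of the pool makes*
$$\Omega\big(\gamma^{-2-2c\sqrt{\varepsilon/\ln(1/\varepsilon)}}\big)$$
*mistakes. The implied constants depend on $\Lambda,\lambda_*,\eta,\rho$.*

*(b) Suppose consecutive members of $\Lambda$ have ratio at most $1+\varepsilon\le5/4$, and a stream has margin at least $\gamma$ at some $\lambda_*\in[\min\Lambda,\max\Lambda]$. Then some learner of the pool has cost at most $(\rho+2/\eta)\gamma^{-2-12\sqrt\varepsilon}$.*

**Proof** For (a), rescale the data of Theorem 1 by $\lambda_*^{-1/2}$ and apply Lemma 5. For (b), apply Theorem 2 and Lemma 5(a) to the least member of $\Lambda$ that is at least $\lambda_*$. ■

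### 4.2. Size of the Pool

For comparison with convex combinations, we record a direct consequence of sinc interpolation.

**Lemma 6** *Let $\gamma_\lambda(\mathcal D)\ge\gamma=e^{-\ell}$ and $\delta=1/(4\ell+5)$. Then some convex combination of the kernels $\kappa_{e^{j\delta}}$, with $j\in\mathbb Z$ and $|j\delta-\ln\lambda|\le3/2$, has margin at least $\gamma/2$.*

**Proof** Assume $\zeta_0=\ln\lambda\notin\delta\mathbb Z$, since otherwise there is nothing to prove. For admissible $\mu$, the function $\Phi(\zeta)=K_{e^\zeta}(\mu)$ is entire and bounded by $1$ on $|\mathrm{Im}\,\zeta|\le\pi/2$.

Let $\omega(u)=e^{-u^2/\delta}\,\mathrm{sinc}(\pi u/(2\delta))$, where $\mathrm{sinc}\,z=(\sin z)/z$. Integrate
$$\frac{\Phi(\zeta)\,\omega(\zeta-\zeta_0)\sin(\pi\zeta_0/\delta)}{(\zeta-\zeta_0)\sin(\pi\zeta/\delta)}$$
around a rectangle enclosing $\zeta_0$. Its horizontal sides lie on $\mathrm{Im}\,\zeta=\pm1/2$. Its vertical sides lie at odd multiples of $\delta/2$, at distance between $1$ and $3/2$ from $\zeta_0$.

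We use $|\mathrm{sinc}\,z|\le\cosh(\mathrm{Im}\,z)$. The ratio $|\omega(\zeta-\zeta_0)/\sin(\pi\zeta/\delta)|$ is at most $e^{1/(4\delta)}/(2\sinh(\pi/(4\delta)))$ on the horizontal sides and $e^{-3/(4\delta)}$ on the vertical ones. Both are at most $e^{-1/(2\delta)}\le\gamma^2/12$. The perimeter is at most $8$, and $|\zeta-\zeta_0|\ge1/2$. The residue theorem therefore gives
$$\gamma^2\le\Phi(\zeta_0)\le\sum_jb_j\Phi(j\delta)+\gamma^2/4 .$$
The sum is over the enclosed grid points, with $u_j=j\delta-\zeta_0$ and
$$b_j=|\omega(u_j)\,\mathrm{sinc}(\pi u_j/\delta)|\le\min\{1,2\delta^2/(\pi u_j)^2\}.$$
The $b_j$ do not depend on $\mu$, and their sum is at most $3$. By (1), weights proportional to $b_j$ give squared margin at least $\gamma^2/4$. ■

Consider all data sets, of any dimension, that have margin at least $\gamma$ for some $\lambda\in[1,4]$. This range is one octave of widths. Let $m_{\rm sel}(\gamma)$ be the least size of a fixed Gaussian pool such that each of these data sets has margin at least $\gamma/2$ under some member. Define $m_{\rm comb}(\gamma)$ in the same way, allowing convex combinations of members.

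**Theorem 4** *As $\ell=\ln(1/\gamma)\to\infty$,*
$$\Omega\big(\ell^2/(\ln\ell)^3\big)\le m_{\rm sel}(\gamma)\le O(\ell^2),\qquad m_{\rm comb}(\gamma)=O(\ell).$$

**Proof** Take a geometric pool of ratio $1+1/(100\ell^2)$. By Theorem 2, it loses at most a factor $e^{0.6}<2$, so $m_{\rm sel}=O(\ell^2)$. Lemma 6 gives $m_{\rm comb}=O(\ell)$.

For the lower bound, let $\varepsilon=C(\ln\ell)^3/\ell^2$. If a pool has $m\le(\ln4)/(2\varepsilon)$ members, then some $\lambda_*\in[1,4]$ is at logarithmic distance at least $\varepsilon$ from all of them. Rescale the data of Theorem 1 to $\lambda_*$. Every member of the pool then has margin at most $\gamma\ell^{-\Omega(1)}$, which is below $\gamma/2$ for large $\ell$. ■

### 4.3. Discussion

**Selection and combination.** Theorem 4 separates the benchmark in the analysis of CSOMKC from the objective that motivates it. To preserve the margin over the same range of widths, the best single kernel needs an almost quadratically larger pool than the best convex combination.

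**Scope.** The lower bounds cover the Gaussian members of a pool, and not its polynomial or sigmoid members. They need the dimension to grow, since in fixed dimension the inclusion bound of Section 2 limits the loss from narrowing to a constant factor. The upper bounds concern separable data, and we make no claim about hinge loss on noisy streams.

## 5. Conclusion

For separable data of small margin in unrestricted dimension, a Gaussian pool of small relative spacing $\varepsilon$ raises the worst-case margin exponent of its best member by $\varepsilon^{1/2+o(1)}$. A tree with oscillating labels forces this loss, and a dimension-free inequality shows that little more can be lost. Two questions remain open. One is whether the factor $\sqrt{\ln(1/\varepsilon)}$ between the bounds can be removed. The other is whether a combination of independently trained base learners can realize the advantage of convex combinations in Theorem 4.
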